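# Minimax Regret and Bayes Mixtures for Context Models over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sources with memory are usually coded by running a separate Bayes mixture in each context. The classical analysis of this method fixes the alphabet and lets the sample size grow. We determine the minimax regret of every strongly connected finite-state model with $k$ contexts, $m$ symbols and diameter $d$, at every sample size $n\ge4kd$, up to $O(\log n+d\log m)$ per context. It is the value of a concave network flow problem, and a Bayes mixture built from the optimal flow attains it to the same accuracy. For Markov sources of any order we reduce the error to $o(1)$ per context when $m$ and $n/k$ grow faster than every power of $\log n$. The minimax regret is then $k$ times the memoryless minimax regret at sample size $n/k$, less half a bit per context. No strategy that treats the contexts separately can save this half bit, and the prior $\mathrm{Dir}(1/3,\ldots,1/3)$ loses only this much when $n/k=o(m^{2/3})$. With contexts of variable length, however, all symmetric per-context priors can miss the minimax regret by an arbitrarily large factor.

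**Keywords:** minimax regret, normalized maximum likelihood, Bayes mixture, large alphabet, Markov source, finite-state source, network flow

## 1. Introduction

Suppose that symbols $x_1,\ldots,x_n$ from an alphabet $\mathcal X$ of size $m\ge2$ are revealed one at a time, and that a distribution for each symbol must be announced before it is seen. A strategy for this task is a distribution $q$ on $\mathcal X^n$. Its cumulative log loss $-\log q(x^n)$ is also an ideal code length. We use natural logarithms. Relative to a parametric family, the strategy has regret
$$\operatorname{regret}(q,x^n)=\log\frac{\sup_\theta p(x^n;\theta)}{q(x^n)}.$$

This paper concerns families in which the distribution of a symbol depends on its context. A *context model* consists of a set $S$ of $k$ contexts, an initial context $s_0$, and an update rule $\delta:S\times\mathcal X\to S$. Every context $s$ has its own unknown distribution $(\theta_{s,x})_{x\in\mathcal X}$, and
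$$p(x^n;\theta)=\prod_{i=1}^n\theta_{s_{i-1},x_i},\qquad s_i=\delta(s_{i-1},x_i).$$
We view each pair $e=(s,x)$ as an edge from $e^-=s$ to $e^+=\delta(s,x)$. We assume that every context can be reached from every other in at most $d$ steps, where $1\le d\le k$. Memoryless sources have $k=1$. Markov sources of order $r\ge1$ have $S=\mathcal X^r$, $k=m^r$ and $d=r$. Context trees are included whenever the current context and symbol determine the next context.

If $x^n$ uses edge $e$ exactly $N_e$ times and leaves context $s$ exactly $N_s$ times, its maximized likelihood is
$$\mathrm{ML}(N)=\prod_eN_e^{N_e}\Big/\prod_sN_s^{N_s},$$
with $0^0=1$. By a theorem of Shtarkov (1987), the least possible worst-case regret is $R_n=\log C_n$, where $C_n$ is the sum of the maximized likelihoods over $\mathcal X^n$. It is attained by the normalized maximum likelihood (NML) distribution, and it is the complexity that the minimum description length principle assigns to the model (Grünwald, 2007). For memoryless sources we write $C_n^m$ in place of $C_n$.

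In practice one uses a *contextwise* strategy, which predicts in each context from the symbols previously seen in that context. The standard choice is the $\mathrm{Dir}(1/2,\ldots,1/2)$ mixture of Krichevsky and Trofimov (1981), as in context-tree weighting (Willems et al., 1995). For a fixed alphabet and $n\to\infty$, it exceeds the minimax regret by a constant per context that depends on $m$ (see Kontoyiannis, 2022). In the same limit, Jacquet and Szpankowski (2004) found the minimax regret of Markov sources through its constant term, and Takeuchi et al. (2013) attained it with a modified Jeffreys mixture.

When the alphabet is large, the sample is often no larger than the number of parameters, and these limits do not apply. For memoryless sources this regime is well understood. Orlitsky and Santhanam (2004) and Szpankowski and Weinberger (2012) evaluated the minimax regret, and Yang and Barron (2017) approached it by coding independent tilted counts. Jääsaari et al. (2018) proved that $1/3$ is the minimax symmetric Dirichlet hyperparameter once $m$ exceeds about $5n/2$. They asked how Bayes mixtures behave over large alphabets when used as building blocks of context models.

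Much less is known for sources with memory. For first-order chains with many states, Tatwawadi et al. (2018) and Han et al. (2023) studied the order of magnitude of the expected redundancy. We know of no earlier determination of even the leading constant of $R_n$ for general context models when $n$ is proportional to $km$. The difficulty is that the symbols emitted in one context decide how often the other contexts are visited, so the problem does not split into $k$ memoryless problems.

Our main theorem (Theorem 5) shows that this interaction is captured by a concave flow problem on the graph of contexts. Its value $\Psi(n)$ satisfies
$$R_n=\Psi(n)+O\big(k(\log n+d\log m)\big),$$
and its solution specifies a Bayes mixture whose worst-case regret obeys the same estimate. The error is logarithmic per context, although each context has $m-1$ parameters. For Markov sources we also find the next term (Theorem 6), which shows what is lost by treating the contexts separately (Theorem 9). For variable-length contexts we show that the prior in a context may have to depend on where each symbol leads (Theorem 10).

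Section 2 constructs the mixture and proves the main theorem. Section 3 treats Markov sources and Dirichlet priors, with one proof deferred to Appendix A. Section 4 discusses the results.

## 2. Main result

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. Let $w(j)=j^j\mathrm e^{-j}/j!$ for $j\ge0$. This sequence is decreasing, and Stirling's formula gives
$$\max\{1,\sqrt{2\pi j}\}\le 1/w(j)\le\sqrt{2\pi(j+1)}.\tag{1}$$
For $y>0$, define
$$A(y)=\log\sum_{j\ge0}w(j)\mathrm e^{-jy},\qquad P_y(j)=w(j)\mathrm e^{-jy-A(y)}.$$
This is the tilted Stirling ratio distribution of Yang and Barron (2017). Let $T\in(0,1)$ solve $y=T-1-\log T$. The generating functions of mappings and of connected mappings (Flajolet and Sedgewick, 2009, Section II.5) give
$$A(y)=-\log(1-T)=\sum_{j\ge1}\frac{\pi_j}{j}\mathrm e^{-jy},\qquad \pi_j=\mathrm e^{-j}\sum_{i=0}^{j-1}\frac{j^i}{i!}.\tag{2}$$
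Here $c\le\pi_j\le1$, since $\pi_j$ is a positive Poisson probability that tends to $1/2$. The mean and variance of $P_y$ are
$$\rho=\frac{T}{(1-T)^2},\qquad V=\rho\,\frac{1+T}{(1-T)^2}.\tag{3}$$
With $T$ determined from $\rho$ by (3), put $g(0)=0$ and
$$g(\rho)=\min_{y>0}\{A(y)+\rho y\}=-\log(1-T)+\rho\,(T-1-\log T).$$
The function $g$ is increasing and concave, its derivative is the minimizing $y$, and $g(\rho)\sim\rho\log(1/\rho)$ as $\rho\to0$.

A *circulation* is a nonnegative real vector $f=(f_e)$ whose inflow equals its outflow at every context. Define
$$\Psi(\nu)=\max\Big\{\sum_eg(f_e): f\text{ is a circulation},\ \sum_ef_e=\nu\Big\}.$$
This is an increasing concave function with $\Psi(0)=0$. For $\nu>0$ the maximizer is strictly positive, because the graph is strongly connected and $g'(0+)=\infty$. Hence there are Lagrange multipliers $a\in\mathbb R$ and $h:S\to\mathbb R$, with $h(s_0)=0$, such that the numbers $y_e=g'(f_e)>0$ satisfy
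$$y_e=a+h(e^+)-h(e^-),\qquad \Psi(\nu)=\sum_eA(y_e)+a\nu.\tag{4}$$
Summing the first identity around a directed cycle shows that $a>0$.

The proof of the main theorem has three steps. We first turn the numbers $y_e$ into a prior (Lemma 1). We then compare $C_n$ with a weighted count of integer flows (Lemma 2), and finally bound this count from below (Lemmas 3 and 4).

Our priors normalize independent positive weights within each context. Feder et al. (2026) recently studied other priors of this general form for memoryless sources.

**Lemma 1** *Let $\Lambda_e$ be independent positive random variables such that*
$$\mathbb E[\Lambda_e^j\mathrm e^{-\Lambda_e}]\ge j^j\mathrm e^{-j(1+y_e)-A_e}\qquad(j=0,1,\ldots).\tag{5}$$
*Put $\Lambda_s=\sum_x\Lambda_{s,x}$, and let $q$ be the Bayes mixture whose prior is the law of $\theta_{s,x}=\Lambda_{s,x}/\Lambda_s$. Then*
$$\operatorname{regret}(q,x^n)\le\sum_e(A_e+y_eN_e).$$
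*For any $y_e>0$, such variables exist with $A_e=A(y_e)$.*

**Proof** We have $u^{-j}\ge(\mathrm e^j/j^j)\mathrm e^{-u}$ for $u>0$ and $j\ge0$. Therefore
$$q(x^n)=\mathbb E\,\frac{\prod_e\Lambda_e^{N_e}}{\prod_s\Lambda_s^{N_s}}\ge\frac{\mathrm e^n}{\prod_sN_s^{N_s}}\prod_e\mathbb E[\Lambda_e^{N_e}\mathrm e^{-\Lambda_e}]\ge\mathrm{ML}(N)\prod_e\mathrm e^{-A_e-y_eN_e}.$$
There is a totally skewed stable variable $\xi$ of index one with $\mathbb E\,\mathrm e^{-u\xi}=u^u$ for all $u\ge0$ (Samorodnitsky and Taqqu, 1994, Proposition 1.2.12). The variable $\Lambda=\exp(-\xi-1-y)$ has moments $j^j\mathrm e^{-j(1+y)}$, so $\mathbb E\,\mathrm e^\Lambda=\mathrm e^{A(y)}$. Reweighting its law by $\mathrm e^{\Lambda-A(y)}$ gives equality in (5). ∎

The *flow mixture* $q^*$ is obtained from the last part of the lemma, using the numbers $y_e$ in (4) for $\nu=n+d$.

Let $\mathcal N_n$ be the set of nonnegative integer vectors $N=(N_e)$ with total $n$ whose vector of net outflows is $\mathbf 1_u-\mathbf 1_v$ for some contexts $u,v$, possibly equal. Put $N_s=\sum_xN_{s,x}$ and
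$$\Omega(N)=\prod_ew(N_e)\Big/\prod_sw(N_s).$$
Let each context with $N_s>0$ independently choose an outgoing edge with probabilities $N_e/N_s$. Write $\gamma_\kappa(N)$ for the probability that the chosen edges form at most $\kappa$ directed cycles. The next lemma adapts the last-exit argument behind the counting formulas of van Aardenne-Ehrenfest and de Bruijn (1951) and Whittle (1955).

**Lemma 2** *For an integer $\kappa\ge1$ and $J=(\kappa+1)d$,*
$$\big(\mathrm em(n+J)^2\big)^{-J}\sum_{N\in\mathcal N_n}\gamma_\kappa(N)\Omega(N)\le C_n\le\sum_{N\in\mathcal N_n}\Omega(N).$$

**Proof** A *configuration* assigns to each context an ordered list of outgoing edges. There are $\prod_sN_s!/\prod_eN_e!$ configurations with counts $N$, and this number times $\mathrm{ML}(N)$ is $\Omega(N)$. A sequence is determined by its lists of successive exits, which proves the upper bound.

For a fraction $\gamma_\kappa(N)$ of the configurations, the last entries of the lists form at most $\kappa$ cycles. Take such a configuration. Walk from $u$, always using the first unused entry of the current list, until no entry is available. The walk ends at $v$, and the unused entries form a circulation.

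If entries remain, following last entries leads to a cycle of contexts that all have unused entries. Start another walk on this cycle. It ends where it began, with that list exhausted, so the same cycle cannot be selected again. Thus at most $\kappa+1$ walks use up all entries.

Starting from $s_0$, join these walks by paths of length at most $d$, and pad the result to length $n+J$. Each of the $J$ added counts lowers the maximized likelihood by a factor of at most $\mathrm e(n+J)$. The configuration can be recovered from the sequence and the set of added positions, for which there are at most $(n+J)^J$ choices. Finally, $C_{n+J}\le m^JC_n$, since extending a sequence cannot increase its maximized likelihood. ∎

Convex programs are known to approximate numbers of integer flows (Barvinok, 2009; Brändén et al., 2023). Those results concern log-concave edge weights, whereas $w$ is log-convex, so we use a different argument. We generate the counts for all multipliers $(a,h)$ from the same random numbers, and show that some multiplier always balances them. Adjusting a parameter while holding the random numbers fixed is an idea from conditional simulation (Engen and Lillegård, 1997). The resulting inequality is of Kac–Rice type (see Azaïs and Wschebor, 2009).

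Fix an integer $M\ge1$. For $y\in\mathbb R$, let $\bar P_y$ be the distribution proportional to $w(j)\mathrm e^{-jy}$ on $\{0,\ldots,M\}$, and let $\bar A(y)$ be its log normalizer. For $K\sim\bar P_y$, define
$$t_j(y)=-\frac{\partial}{\partial y}\bar P_y(K\ge j),\qquad \tau(j,y)=\frac{t_j(y)+t_{j+1}(y)}{\bar P_y(j)}.$$

**Lemma 3** *We have $t_j>0$ for $1\le j\le M$. Moreover, $\mathbb E\,\tau(K,y)=2\bar A''(y)$ and $0\le\tau(j,y)\le CM^2$.*

**Proof** Differentiation gives
$$t_j(y)=\sum_{i\ge j}(i-\mathbb EK)\bar P_y(i)=\sum_{i<j}(\mathbb EK-i)\bar P_y(i).$$
This is the covariance of $K$ and $\mathbf 1\{K\ge j\}$. It is positive for $1\le j\le M$, vanishes for $j=0,M+1$, and sums over $j$ to $\operatorname{Var}K=\bar A''(y)$.

If $y\ge0$, then $\bar P_y$ is decreasing and the first sum gives the bound on $\tau$. If $y<0$, the second sum and (1) give $\tau(j,y)\le2M\sum_{i\le j}w(i)/w(j)\le CM^2$. ∎

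Now let $p=(a,h)$ range over $\mathbb R^k$, with $h(s_0)=0$, and write
$$y_e(p)=a+h(e^+)-h(e^-),\qquad \bar P_p(N)=\prod_e\bar P_{y_e(p)}(N_e),\qquad \Theta(N,p)=\sum_e\tau(N_e,y_e(p)).$$
Sums involving $\bar P_p$ are restricted to vectors with all $N_e\le M$.

**Lemma 4** *Suppose that some circulation with total $n$ has all its entries in $(0,M)$. Let $B=\log(20kmM)$ and*
$$\mathcal P_N=\Big\{p:\|p\|_\infty\le k^2B,\ \Big|\sum_eN_ey_e(p)-an\Big|\le kB\Big\}.$$
*Then*
$$\sum_{N\in\mathcal N_n}\int_{\mathcal P_N}\bar P_p(N)\Big(\frac{\Theta(N,p)}k\Big)^k\,dp\ge\frac{c}{k^4}.\tag{6}$$

**Proof** We use standard facts about linear programs and the total unimodularity of incidence matrices (Schrijver, 1986).

*Random thresholds.* Let $U_e$ be independent and uniform on $(0,1)$. For $1\le j\le M$, let $Y_{e,j}$ be the unique $y$ with $\bar P_y(K\ge j)=U_e$. Put $Y_{e,0}=\infty$ and $Y_{e,M+1}=-\infty$. These thresholds decrease strictly in $j$, each finite threshold $Y_{e,j}$ has density $t_j$, and
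$$\Pr(Y_{e,j+1}\le y\le Y_{e,j})=\bar P_y(j).\tag{7}$$
Also $\Pr(Y_{e,1}>B)\le2\mathrm e^{-B}$ and $\Pr(Y_{e,M}<-B)\le2\mathrm e^{-B}/w(M)$. By (1), with probability at least $1/2$ all finite thresholds lie in $[-B,B]$. We show that in this event some $p$ produces a vector in $\mathcal N_n$.

*A linear program.* Maximize $\sum_{e,j}Y_{e,j}\chi_{e,j}$ over $\chi_{e,j}\in[0,1]$, $1\le j\le M$. The constraints are that $f_e=\sum_j\chi_{e,j}$ has total $n$ and net outflow $\varepsilon$ at each $s\ne s_0$. With a suitable choice of signs, the constraint columns are the coefficient vectors of the linear forms $y_e(p)$.

These columns have rank $k$. Indeed, if all $y_e(p)$ vanish, summing around a cycle gives $a=0$, and then $h=0$. The hypothesis therefore makes the program feasible for all small $\varepsilon>0$.

There are finitely many bases and assignments of the nonbasic variables, so one of them is optimal along a sequence $\varepsilon\downarrow0$. Its basic variables $(e,j_e)$ belong to a set $I$ of $k$ distinct edges. Its dual solution $p$ and its flows $f^\varepsilon$ satisfy
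$$\begin{aligned}
&y_e(p)=Y_{e,j_e},\quad j_e-1\le f_e^\varepsilon\le j_e&&(e\in I),\\
&Y_{e,N_e+1}\le y_e(p)\le Y_{e,N_e},\quad f^\varepsilon_e=N_e&&(e\notin I),
\end{aligned}\tag{8}$$
where the $N_e$ for $e\notin I$ are fixed integers. The limit $f^0$ is a circulation with total $n$ that obeys the same bounds.

*Rounding.* By total unimodularity, $f^0$ is a convex combination of integer circulations within these bounds. One of them has total at most $n$, and one has total at least $n$. Decompose their difference into unit cycles that agree with it in sign on every edge. Pass from the first circulation to the second by adding these cycles one edge at a time, in cyclic order.

Each step changes the total by one and stays within the bounds. The net outflow always has the form $\mathbf 1_u-\mathbf 1_v$. We therefore reach a vector $N\in\mathcal N_n$ with the prescribed entries outside $I$ and with $N_e\in\{j_e-1,j_e\}$ on $I$.

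Every minor of the constraint matrix is an integer of modulus at most $k$, by total unimodularity and expansion along the row of ones. Cramer's rule gives $\|p\|_\infty\le k^2B$. Furthermore, $\sum_eN_ey_e(p)-an=\sum_{e\in I}(N_e-f_e^0)y_e(p)$. Hence $p\in\mathcal P_N$.

*Counting bases.* Say that the pair $(e,N_e+1)$ is owned by $e^-$ and that the pair $(e,N_e)$ is owned by $e^+$. The vector $f^\varepsilon-N$ is supported on $I$ and has positive net outflow at every $s\notin\{s_0,u\}$. Thus it is positive on an edge leaving $s$ or negative on an edge entering $s$. In either case $s$ owns a basic pair.

For a fixed $N$ and a fixed basis, (7) and a linear change of variables show that the conditions on $p$ in (8) hold for some $p\in\mathcal P_N$ with probability at most
$$k\int_{\mathcal P_N}\bar P_p(N)\prod_{e\in I}\frac{t_{j_e}(y_e(p))}{\bar P_{y_e(p)}(N_e)}\,dp.$$
Give the pair $(e,j)$ the weight $t_j(y_e(p))/\bar P_{y_e(p)}(N_e)$, and let $\Theta_s$ be the total weight owned by $s$. Then $\sum_s\Theta_s=\Theta$.

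Put $i=\min\{k,2\}$. Each relevant basis consists of one pair owned by each of $k-i$ contexts other than $s_0$, together with $i$ further pairs. There are at most $k$ choices of these contexts. By the arithmetic–geometric mean inequality, the products of the weights sum to at most
$$k\,\Theta^i\Big(\frac{\Theta}{k-i}\Big)^{k-i}\le\mathrm e^2k^3\Big(\frac\Theta k\Big)^k,$$
where an empty product is one. A union bound over $N$ and the bases proves (6). ∎

The four lemmas combine to give the main result.

**Theorem 5** *For every context model and every $n\ge4kd$,*
$$\Psi(n-2kd)-Ck\log(nm)\le R_n\le\max_{x^n}\operatorname{regret}(q^*,x^n)\le\Psi(n+d).$$
*All four quantities equal $\Psi(n)+O(k(\log n+d\log m))$. They all equal $(1+o(1))\Psi(n)$ along any sequence of models and sample sizes with $\min\{m,n/(kd)\}/\log(nm)\to\infty$.*

**Proof** For the upper bound, (4) gives $\sum_ey_eN_e=an+h(s_n)-h(s_0)$. Summing $y_e>0$ along a shortest path from $s_n$ to $s_0$ shows that $h(s_n)-h(s_0)\le ad$. Lemma 1 therefore bounds the regret by $\sum_eA(y_e)+a(n+d)=\Psi(n+d)$.

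For the lower bound, fix two shortest-path trees, one directed away from $s_0$ and one towards it. Let $Z$ be the count vector of a walk that goes from $s_0$ to each other context and back along these trees. It has total at most $2kd$ and at most $2k$ nonzero entries. Put $n_1=n-\sum_eZ_e$.

For $N\in\mathcal N_{n_1}$ we have $N+Z\in\mathcal N_n$ and $\Omega(N+Z)\ge w(n)^{2k}\prod_ew(N_e)$. Also $\gamma_1(N+Z)\ge n^{-k}$, because there is only one cycle when every $s\ne s_0$ chooses its tree edge towards $s_0$. Lemma 2 with $\kappa=1$ yields
$$C_n\ge(nm)^{-Ck}\sum_{N\in\mathcal N_{n_1}}\prod_ew(N_e).\tag{9}$$

Let $M$ be a sufficiently large fixed power of $nm$. We claim that
$$\bar A(y)+\rho y\ge g(\rho)-\frac1{km}\qquad(y\in\mathbb R,\ 0\le\rho\le n).\tag{10}$$
Let $P_{y_0}$ have mean $2n$, so that $y_0\ge c/n$ by (2). The omitted tail is geometrically small. Hence $A(y)-\bar A(y)\le1/(km)$ for all $y\ge y_0$, and the mean of $\bar P_{y_0}$ is at least $n$. The first fact proves (10) for $y\ge y_0$. The second shows that the left side of (10) is nonincreasing on $(-\infty,y_0]$, which proves the claim.

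Let $f$ attain $\Psi(n_1)$. Since $an_1=\sum_ef_ey_e(p)$ for every $p$, inequality (10) gives
$$\bar P_p(N)\le\mathrm e^{kB+1-\Psi(n_1)}\prod_ew(N_e)\qquad(N\in\mathcal N_{n_1},\ p\in\mathcal P_N).$$
The volume of $\mathcal P_N$ and the factor $(\Theta/k)^k$ are both at most $(nm)^{Ck}$, the latter by Lemma 3. Lemma 4, applied with total $n_1$, thus shows that the sum in (9) is at least $\mathrm e^{\Psi(n_1)}(nm)^{-Ck}$. This proves the lower bound.

It remains to compare values of $\Psi$. The multiplier $a$ in (4) is a supergradient of $\Psi$ at $\nu$. By (2), $f_e\le1/(\mathrm e^{y_e}-1)$, so concavity gives
$$a\nu=\sum_ef_ey_e\le\sum_ef_e\log(1+1/f_e)\le\nu\log(1+km/\nu).$$
Hence $a\le\log(1+m)$ for $\nu\ge k$, which gives the additive estimate.

Adding one shortest cycle through each edge produces a circulation with all entries at least one and total at most $km(d+1)$. Rescaling it shows that $\Psi(n)\ge ck\min\{m,n/(kd)\}$. By concavity, $\Psi(n-2kd)\ge(1-2kd/n)\Psi(n)$ and $\Psi(n+d)\le(1+d/n)\Psi(n)$. The last assertion follows. ∎

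## 3. Properties of the flow mixture

We now sharpen Theorem 5 for Markov sources and then compare the flow mixture with Dirichlet mixtures.

### 3.1. Asymptotic behavior

In a Markov model every context has $m$ incoming and $m$ outgoing edges. The constant flow is therefore a circulation, and it is optimal by concavity. With $\lambda=n/k$ and $\rho=\lambda/m$, we have $\Psi(n)=km\,g(\rho)$.

**Theorem 6** *Consider Markov models of order $r\ge1$, where $m$ and $r$ may vary as $n\to\infty$. Suppose that $\min\{m,\lambda\}$ grows faster than every power of $\log n$. Let $T\in(0,1)$ solve $T/(1-T)^2=\rho$. Then*
$$R_n=km\,g(\rho)-\frac k2\log\frac{2(1+T)}{(1-T)^2}+o(k).\tag{11}$$
*If $\lambda$ is an integer, this is equivalent to*
$$R_n=k\log C_\lambda^m-\frac k2\log2+o(k).\tag{12}$$

The proof is in Appendix A. The sample size may be much smaller than, proportional to, or much larger than the number of parameters. In all three regimes, the dependence between contexts saves half a bit per context.

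Table 1 evaluates the two coefficients in (11). By Theorem 5, its last column also bounds the excess regret of $q^*$ per context, up to $o(1)$. In particular, this excess stays bounded when $n=O(km)$.

| $T$ | $\rho=n/(km)$ | $g(\rho)$ | $\frac12\log\frac{2(1+T)}{(1-T)^2}$ |
|---|---|---|---|
| 0.01 | 0.010 | 0.047 | 0.362 |
| 0.1 | 0.123 | 0.279 | 0.500 |
| 0.5 | 2 | 1.079 | 1.242 |
| 0.9 | 90 | 2.785 | 2.970 |

Table 1: The leading term per edge and the correction per context in (11), in nats.

### 3.2. Comparison with Dirichlet mixtures

When all optimal flows are small, the prior of $q^*$ can be replaced by a conjugate one.

**Lemma 7** *Given $y_e>0$, put $z_e=\mathrm e^{-1-y_e}$, and suppose that $\sigma=3\max_ez_e<1$. Then independent Dirichlet priors with hyperparameters $\alpha_e=z_e/\sigma$ satisfy the regret bound of Lemma 1 with $A_e=-\alpha_e\log(1-\sigma)$.*

**Proof** These priors arise from gamma variables $\Lambda_e$ with shapes $\alpha_e$ and common rate $(1-\sigma)/\sigma$. For these variables,
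$$\mathbb E[\Lambda_e^j\mathrm e^{-\Lambda_e}]=(1-\sigma)^{\alpha_e}\prod_{i=0}^{j-1}(z_e+i\sigma)\ge(1-\sigma)^{\alpha_e}z_e^j\prod_{i=0}^{j-1}(1+3i).$$
The last product is at least $j^j$. This is trivial for $j\le1$, and for $j\ge2$ it is Lemma 1 of Jääsaari et al. (2018). Thus (5) holds. ∎

Take the numbers $y_e$ that define $q^*$. By (2), $z_e\le A(y_e)$ and $z_e\le f_e$. If $\sigma\le1/2$, then $A_e\le(1+\sigma)z_e$, so this Dirichlet mixture has regret at most $\Psi(n+d)+\sigma(n+d)$. Its pseudo-count is $1/3$ on the edges of largest flow and smaller elsewhere. For Markov models it is $1/3$ on every edge.

Formally, a contextwise strategy has the form $q(x^n)=\prod_sq_s(x[s])$, where $x[s]$ lists the symbols emitted in context $s$. Each $q_s$ is an arbitrary sequential probability assignment, which may depend on $s$ and $n$.

**Lemma 8** *In a Markov model with $n=k\lambda$ for a positive integer $\lambda$, every contextwise strategy has worst-case regret at least $k\log C_\lambda^m-2\log k$.*

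**Proof** Identify $\mathcal X$ with the integers modulo $m$. For $H:S\to\mathcal X$, the map $s\mapsto\delta(s,H(s))$ permutes $S$ exactly when $x\mapsto H(xu)$ permutes $\mathcal X$ for every $u\in\mathcal X^{r-1}$. There are $(m!)^{k/m}$ such functions $H$. Exactly a fraction $1/k$ of them give a single cycle (van Aardenne-Ehrenfest and de Bruijn, 1951). Choose $H$ uniformly among the latter.

Independently draw $v_1,\ldots,v_\lambda$ from the memoryless NML distribution $p_\lambda$, and give context $s$ the list
$$x[s]=(H(s)+v_i-v_\lambda)_{i=1}^\lambda.$$
For each $i$, the $i$th entries induce a permutation of $S$, so the counts form a circulation. The last entries form a single cycle through all contexts. As in Lemma 2, the walk from $s_0$ therefore uses every entry and defines a sequence $x^n$.

Let $F_s(x)=m\Pr(H(s)=x)$. Since $p_\lambda$ is invariant under shifts of the alphabet, the law of $x[s]$ has density $F_s(\text{last symbol})$ with respect to $p_\lambda$. Nonnegativity of relative entropy gives
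$$\mathbb E\operatorname{regret}(q,x^n)\ge k\log C_\lambda^m-\sum_s\mathbb E\log F_s(H(s)).$$
Carlen et al. (2006) proved that, for a uniform permutation $\Pi$ of $\mathcal X$ and nonnegative functions $\phi_i$,
$$\mathbb E\prod_i\phi_i(\Pi(i))\le\prod_i\Big(\frac1m\sum_x\phi_i(x)^2\Big)^{1/2}.$$
Apply this to the functions $\sqrt{F_s}$, separately for each $u$. Conditioning on a single cycle costs a factor of at most $k$, so $\mathbb E\prod_s\sqrt{F_s(H(s))}\le k$. Jensen's inequality now gives $\sum_s\mathbb E\log F_s(H(s))\le2\log k$. ∎

**Theorem 9** *Under the assumptions of Theorem 6, with $\lambda$ an integer, every contextwise strategy has worst-case regret at least*
$$R_n+\frac k2\log2-o(k).$$
*Up to $o(k)$, the flow mixture attains this bound if $\lambda=o(m)$, and independent $\mathrm{Dir}(1/3,\ldots,1/3)$ priors attain it if $\lambda=o(m^{2/3})$.*

**Proof** The lower bound follows from Lemma 8 and (12). If $\lambda=o(m)$, then $T\to0$, and (11) gives $\Psi(n)=R_n+\frac k2\log2+o(k)$. The regret of $q^*$ is at most $\Psi(n+r)\le\Psi(n)+r\log(1+m)=\Psi(n)+o(k)$.

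For the Dirichlet priors, use Lemma 7 with all $y_e$ equal to $y=g'(\rho)$, and put $z=\mathrm e^{-1-y}\le\rho$. Both $A(y)$ and $-\frac13\log(1-3z)$ equal $z+\frac32z^2+O(z^3)$. The regret is therefore at most $\Psi(n)+O(k\lambda^3/m^2)$. ∎

Symmetric priors succeed here because the optimal flow is constant. Call a contextwise strategy *symmetric* if each $q_s$ is invariant under relabeling the alphabet. This includes symmetric Dirichlet priors with hyperparameters tuned to, or averaged within, each context.

**Theorem 10** *For every fixed $r\ge1$, there is a sequence of models with contexts of length at most $r$, and of sample sizes $n$, along which every symmetric contextwise strategy has worst-case regret at least $(r+1-o(1))R_n$.*

**Proof** Let $m=\ell^2$ with $\ell\to\infty$, and fix $\mathcal X_0\subset\mathcal X$ of size $\ell$. The context is the longest suffix of the past that has length at most $r$ and uses only symbols of $\mathcal X_0$. Initially it is empty. Take $d=r+1$ and $n=\ell^{r+1}+r$.

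At most $\ell^{r+2}$ edges lead from a context of length $r$ to the empty context. In a circulation, flow on these edges must return through each of the $r$ shorter lengths. They therefore carry at most a fraction $1/(r+1)$ of the total. There are at most $3n$ other edges. By Theorem 5 and concavity,
$$R_n\le\ell^{r+2}g\Big(\frac{n+d}{(r+1)\ell^{r+2}}\Big)+3n\,g\Big(\frac{n+d}{3n}\Big)=(1+o(1))\frac{n\log\ell}{r+1}.$$

Now take a de Bruijn sequence of length $n$ that contains every word of $\mathcal X_0^{r+1}$ once. Each of the $\ell^r$ longest contexts emits $\ell$ distinct symbols, with maximized likelihood $\ell^{-\ell}$. By symmetry, $q_s$ gives this list probability at most $(m-\ell)^{-\ell}$. The shorter contexts are visited at most once and contribute nonnegative regret. The total regret is thus at least $\ell^{r+1}\log(\ell-1)=(1-o(1))n\log\ell$. ∎

## 4. Discussion

These results answer the question of Jääsaari et al. (2018) about building blocks, for strongly connected finite-state models. Independent priors in the contexts are minimax up to the per-context error of Theorem 5, provided that they are chosen together through the flow problem. For Markov models with sparse counts this choice reduces to the $1/3$-mixture. For other models, insisting on symmetric priors can change the leading term of the regret.

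For model selection, $\Psi(n)$ replaces a sum over $m^n$ sequences by a concave program with $km$ variables. For Markov models, (11) requires only the solution of a quadratic equation. It also shows that an error of order $k\log n$ in Theorem 5 cannot be avoided in general, since $\Psi(n)-R_n$ has this order when, for example, $r=1$ and $n=m^3$.

The priors constructed here depend on $n$, and outside the Dirichlet case we have not analyzed the cost of computing their predictions. Context trees without a next-context rule are not covered, because their finite-state descriptions share parameters between states. It also remains open whether a prior that couples the contexts can recover the half bit in Theorem 9 when counts are sparse.

## References

T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217, 1951.

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

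A. Barvinok. Asymptotic estimates for the number of contingency tables, integer flows, and volumes of transportation polytopes. *International Mathematics Research Notices*, 2009(2):348–385, 2009.

P. Brändén, J. Leake, and I. Pak. Lower bounds for contingency tables via Lorentzian polynomials. *Israel Journal of Mathematics*, 253:43–90, 2023.

E. Carlen, E. H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13(1):1–18, 2006.

S. Engen and M. Lillegård. Stochastic simulations conditioned on sufficient statistics. *Biometrika*, 84(1):235–240, 1997.

M. Feder, Y. Fogel, R. Urbanke, and I. Shoshani. A layered simplex architecture for large alphabets. arXiv:2608.19908, 2026.

P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

P. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.

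Y. Han, S. Jana, and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. *IEEE Transactions on Information Theory*, 69(6):3920–3959, 2023.

E. Jääsaari, J. Leppä-aho, T. Silander, and T. Roos. Minimax optimal Bayes mixtures for memoryless sources over large alphabets. In *Proceedings of Algorithmic Learning Theory (ALT 2018)*, 2018.

P. Jacquet and W. Szpankowski. Markov types and minimax redundancy for Markov sources. *IEEE Transactions on Information Theory*, 50(7):1393–1402, 2004.

I. Kontoyiannis. Context-tree weighting and Bayesian context trees: Asymptotic and non-asymptotic justifications. arXiv:2211.02676, 2022.

R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27(2):199–207, 1981.

A. Orlitsky and N. P. Santhanam. Speaking of infinity. *IEEE Transactions on Information Theory*, 50(10):2215–2230, 2004.

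G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problemy Peredachi Informatsii*, 23(3):3–17, 1987.

W. Szpankowski and M. J. Weinberger. Minimax pointwise redundancy for memoryless models over large alphabets. *IEEE Transactions on Information Theory*, 58(7):4094–4104, 2012.

J. Takeuchi, T. Kawabata, and A. R. Barron. Properties of Jeffreys mixture for Markov sources. *IEEE Transactions on Information Theory*, 59(1):438–457, 2013.

K. S. Tatwawadi, J. Jiao, and T. Weissman. Minimax redundancy for Markov chains with large state space. arXiv:1805.01355, 2018.

P. Whittle. Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society, Series B*, 17(2):235–242, 1955.

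F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens. The context-tree weighting method: Basic properties. *IEEE Transactions on Information Theory*, 41(3):653–664, 1995.

X. Yang and A. R. Barron. Minimax compression and large alphabet approximation through Poissonization and tilting. *IEEE Transactions on Information Theory*, 63(5):2866–2884, 2017.

## Appendix A. The second-order term for Markov sources

We show that independent counts with mean $\rho$ belong to $\mathcal N_n$ with probability $(4\pi mV)^{-k/2}\mathrm e^{o(k)}$. Fourier inversion gives the upper bound and Lemma 4 gives the lower bound. Both reduce to the same integral.

Assume the hypotheses of Theorem 6, and take $n$ large. Put $y_*=g'(\rho)$ and let $V$ be the variance of $P_{y_*}$. Define
$$L=\log n,\quad \mu=\min\{m,\lambda\},\quad \eta=1/L,\quad M=\lceil(1+\rho)L^2\rceil,\quad \zeta_0=\eta/M.$$
Note that $m\le k\le n$ and $r\le L$. Call a quantity *negligible* if it is $O(L^{-j})$ for every fixed $j$.

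By (2), the first three cumulants of $P_{y_*}$ have orders $\rho$, $\rho(1+\rho)$ and $\rho(1+\rho)^2$. Hence $mV\zeta_0^2\asymp\mu/L^6$, and
$$\frac1{mV\zeta_0^2},\qquad\frac M\lambda,\qquad\frac1m\qquad\text{are negligible.}\tag{13}$$
Also $c/(1+\rho)\le y_*\le\log(1+m)$. Truncation at $M$ therefore changes the log normalizer, mean and variance of $P_{y_*}$ by less than any fixed negative power of $n$.

**Lemma 11** *Let $G$ be $\mathbb R$ or $\mathbb R/2\pi\mathbb Z$, with $|\cdot|$ denoting distance to zero, and let $V'/V\to1$. Uniformly in $b\in G$,*
$$\int\exp\Big(-\frac{V'}2\sum_e\min\{|b+h(e^+)-h(e^-)|,\zeta_0\}^2\Big)dh\le\Big(\frac{\pi}{mV}\Big)^{k/2}\mathrm e^{o(k)},$$
*where the integral is over $h:S\to G$ with $h(s_0)=0$ and all $|h(s)|\le n^3$.*

**Proof** The region where the integrand is below $\mathrm e^{-kL^2}$ contributes at most $\mathrm e^{-kL^2+O(kL)}$ and can be discarded. Write $\zeta_e=b+h(e^+)-h(e^-)$. In the remaining region, (13) shows that only a negligible fraction of the edges have $|\zeta_e|>\zeta_0/(5r)$.

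There is a unique walk of length $r$ from any context $s$ to any context $s'$. The sum of $\zeta_e$ along it is $rb+h(s')-h(s)$. If $s$ and $s'$ are independent and uniform, each edge of the walk is uniform. Thus, for some $s$, all but a negligible fraction of the values $h(s')$ lie within $\zeta_0/5$ of $h(s)-rb$. Let $S'$ be the set of these contexts, excluding $s_0$.

All but a negligible fraction of the edges have both ends in $S'$. One of these edges has $|\zeta_e|\le\zeta_0/5$, so $|b|\le3\zeta_0/5$. Consequently all of them have $|\zeta_e|\le\zeta_0$.

There are $\mathrm e^{o(k)}$ choices of $S'$. Fix one, together with a context $s_1\in S'$. Integrating over $h(s_1)$ and the values outside $S'$ costs a factor $\mathrm e^{o(k)}$. The remaining variables $h(s)-h(s_1)$ can be treated as real numbers of modulus at most $\zeta_0$. In these variables, the sum of $\zeta_e^2$ over the edges inside $S'$ is a nonnegative quadratic polynomial. Its quadratic part is the Laplacian $Q$ of those edges, with the row and column of $s_1$ removed.

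The off-diagonal entries of $Q$ have modulus at most $2$, and their moduli sum to at most $2m$ in each row. The diagonal entries are at most $2m$, and their average falls short of $2m$ by a negligible fraction. Hence $\|Q/(2m)-\mathrm{Id}\|_F^2/k$ is negligible. It follows that all but a negligible fraction of the eigenvalues of $Q$ are at least $2m(1-\eta)$.

Integration along each corresponding eigenvector contributes at most $(1+o(1))\sqrt{\pi/(mV)}$. Each other direction contributes at most $2\sqrt k$. Since $\log(mV)=O(L)$, the lemma follows. ∎

**Proof of Theorem 6** *Upper bound.* Let $\varphi$ be the characteristic function of $P_{y_*}$. From (2), for $|u|\le\pi$,
$$\log\varphi(u)=\mathrm i\rho u-\frac{Vu^2}2+O\big(V(1+\rho)|u|^3\big),\qquad|\varphi(u)|\le(1+cVu^2)^{-c}.\tag{14}$$
The second estimate uses $\pi_j\ge c$ and, with $t=\mathrm e^{-y_*}$, the identity
$$\sum_{j\ge1}\frac{t^j}j(1-\cos ju)=\frac12\log\Big(1+\frac{2t(1-\cos u)}{(1-t)^2}\Big).$$
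Apply the first estimate in (14) for $|u|\le1/M$ and the second otherwise. This gives
$$-\log|\varphi(u)|\ge(1-\eta)\frac V2\min\{|u|,\zeta_0\}^2.$$

Let $P_*$ be the law of independent $P_{y_*}$ counts on the edges. By Fourier inversion and Lemma 11, any prescribed vector of net outflows has probability at most
$$(2\pi)^{-(k-1)}\int\prod_e|\varphi(h(e^+)-h(e^-))|\,dh\le(4\pi mV)^{-k/2}\mathrm e^{o(k)}.$$
At most $k^2$ such vectors occur in $\mathcal N_n$. On this set, $\prod_ew(N_e)=\mathrm e^{\Psi(n)}P_*(N)$. By (1) and concavity, $\prod_sw(N_s)^{-1}\le(2\pi(\lambda+1))^{k/2}$. Lemma 2 now gives
$$R_n\le\Psi(n)-\frac k2\log\frac{2V}\rho+o(k).\tag{15}$$

*Lower bound.* Apply Lemma 4, using the constant circulation $\rho<M$. The multipliers in (6) satisfy $\|p\|_\infty\le n^3$. Let $\bar P_*$ be the law of independent $\bar P_{y_*}$ counts, and put
$$\zeta_e=y_e(p)-y_*,\qquad\beta(\zeta)=\bar A(y_*+\zeta)-\bar A(y_*)-\zeta\bar A'(y_*),\qquad D(p)=\sum_e\beta(\zeta_e).$$
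The counts lie in $[0,M]$, so $|\bar A'''|\le M\bar A''$. Thus $\bar A''$ changes by a factor of at most $\mathrm e^\eta$ on any interval of length $\zeta_0$. Taylor's formula and convexity give
$$\begin{aligned}
\beta(\zeta)&\ge(1-C\eta)\tfrac V2\min\{|\zeta|,\zeta_0\}^2,\\
\beta(\zeta)&\ge cV\zeta_0|\zeta|\quad\text{if }|\zeta|\ge\zeta_0,\\
\bar A''(y_*+\zeta)&\le(1+C\eta)V+C\beta(\zeta)/\zeta_0^2.
\end{aligned}\tag{16}$$
For the last bound when $|\zeta|>\zeta_0$, restrict the integral remainder to the interval of length $\zeta_0$ ending at $y_*+\zeta$.

Let $N\in\mathcal N_n$ have net outflow $\mathbf 1_u-\mathbf 1_v$. We have $\sum_e\zeta_e=km(a-y_*)$ and $\sum_eN_e\zeta_e=n(a-y_*)+h(v)-h(u)$. Together with the truncation estimate, these identities give
$$\log\frac{\bar P_p(N)}{\bar P_*(N)}=-D(p)+h(u)-h(v)+o(1).$$
To bound $h(u)-h(v)$, compare the walks of length $r$ from $u$ and from $v$ to the same uniform context. At each step a given edge is used with probability at most $1/m$. By (13) and (16),
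$$|h(u)-h(v)|\le2r\zeta_0+\frac{2r}m\sum_{e:|\zeta_e|>\zeta_0}|\zeta_e|\le1+\eta D(p).$$
Therefore
$$\bar P_p(N)\le C\bar P_*(N)\mathrm e^{-(1-\eta)D(p)}.\tag{17}$$

Call a context *light* if $N_s<(1-\eta)\lambda$. Let $\mathcal G$ consist of the vectors in $\mathcal N_n$ that have all $N_e\le M$ and at most $k/L^3$ light contexts. In (6), the volume and the factor $(\Theta/k)^k$ are at most $\mathrm e^{O(kL)}$. We may therefore discard any part of the sum whose $\bar P_p$-probability is uniformly $O(\mathrm e^{-kL^2/2})$. We discard three parts.

1. The part with $D(p)>kL^2$ is small by (17).

2. The part with $N\notin\mathcal G$ is small by (17) and the Chernoff bound. Under $\bar P_*$, contexts are light independently, each with probability at most $\exp(-c\eta^2\lambda/M)$. More than $k/L^3$ of them are light with probability at most $2^k\exp(-c\eta^2\lambda k/(ML^3))$, which suffices by (13).

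3. If $D(p)\le kL^2$, then Lemma 3, (13) and (16) bound the mean of $\Theta$ under $\bar P_p$ by $(1+C\eta)2kmV$. Its summands are independent and lie in $[0,CM^2]$. After increasing $C$, the Chernoff bound shows that $\Theta>(1+C\eta)2kmV$ has probability at most $\exp(-ckmV\zeta_0^2)$. We discard this part too.

Apply (17), the first bound in (16), and Lemma 11 to what remains of (6). The integration over $a$ costs at most $2n^3=\mathrm e^{o(k)}$. We obtain
$$1\le\bar P_*(\mathcal G)\,(2mV)^k\Big(\frac\pi{mV}\Big)^{k/2}\mathrm e^{o(k)},$$
so $\bar P_*(\mathcal G)\ge(4\pi mV)^{-k/2}\mathrm e^{-o(k)}$. For $N\in\mathcal G$, (1) gives
$$\Omega(N)\ge\mathrm e^{\Psi(n)-o(k)}(2\pi\lambda)^{k/2}\bar P_*(N).$$

It remains to bound the number of cycles in Lemma 2 for $N\in\mathcal G$. The cycles are disjoint. Hence at most $k/L^3$ of them meet a light context, and at most $k/L^3$ are longer than $L^3$.

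A given context lies on a cycle of a given length that avoids light contexts with probability at most $2M/\lambda$. Indeed, the last step must choose one specified edge, since a Markov model has no parallel edges. The expected number of remaining cycles is thus at most $2kL^3M/\lambda\le k/(2L^3)$. By Markov's inequality, $\gamma_\kappa(N)\ge1/2$ for $\kappa=\lceil3k/L^3\rceil$.

The loss in Lemma 2 is $\exp(O((\kappa+1)rL))=\mathrm e^{o(k)}$. This proves the reverse of (15), and (3) gives (11).

*Comparison with the memoryless regret.* Let $\lambda$ be an integer, and let $K_1,\ldots,K_m$ be independent with law $P_{y_*}$. Grouping sequences by their counts gives
$$w(\lambda)C_\lambda^m=\mathrm e^{mg(\rho)}\Pr(K_1+\cdots+K_m=\lambda).$$
In the Fourier integral for this probability, substitute $u=v/\sqrt{mV}$. Since $(1+\rho)/\sqrt{mV}\asymp\mu^{-1/2}$, (14) shows that the integrand tends to $\mathrm e^{-v^2/2}$ and is dominated by $C/(1+v^2)$. The probability is therefore $(1+o(1))/\sqrt{2\pi mV}$. Using (1),
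$$\log C_\lambda^m=mg(\rho)-\frac12\log\frac V\rho+o(1),$$
which turns (11) into (12). ∎
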